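\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\He}{D_{\rm H}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{The Gaussian Horizon of Moment-Adjusted Stochastic Gradients:\\ $n^{q-2}$ Steps and $n^{2/3}$ Extra Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Su showed that $T$ steps of moment-adjusted stochastic gradient descent with batch size $n$ are within total variation distance $O(\sqrt{T/n})$ of a discretized Langevin diffusion. Their Gaussian description of the path therefore lasts for about $n$ steps. We determine how long it can be made to last when the mini-batch average is replaced by the best possible rule, in fixed dimension. If the gradients have $q>2$ moments, a distribution-free rule using $(1+\varepsilon)n$ samples per step achieves distance $O(\sqrt{T/n^{q-2}})$. No algorithm making $O(nT)$ stochastic gradient queries does better by more than a constant factor. For bounded gradients with covariance at most the identity, we find the order of the logarithm of the best one-step error with $n+\Delta$ samples: the error is $\exp\{-\Theta(\Delta^3n^{-2}\log(n/\Delta))\}$ when $n^{2/3}\lesssim\Delta\lesssim n$. In particular, a super-polynomial horizon is possible if and only if $\Delta/n^{2/3}\to\infty$.
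\end{abstract}

\section{Introduction}

The law of a stochastic gradient path depends on the entire distribution of the gradient noise, which a statistician rarely knows. Liang and Su \cite{LS} proposed a way to reduce this dependence. Given a loss $\ell(\theta,\mathbf z)$ and a known positive definite matrix $\V(\theta)$, consider the adjusted gradient and its mean,
\[
X=\V(\theta)^{-1}\nabla_\theta\ell(\theta,\mathbf z)\in\R^p,\qquad h(\theta)=\E X .
\]
Write $P_\theta$ for the law of $X$ and $L(\theta)=\E\ell(\theta,\mathbf z)$ for the population landscape. In \cite{LS}, $\V(\theta)^2$ is the covariance of the gradient, so that $\Cov X=I$. Their method, MasGrad, takes the step
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t-\eta Y_t,
\end{equation}
where $Y_t$ is the average of $n$ fresh draws from $P_{\theta_t}$. They compare it with the discretized diffusion at inverse temperature $2n/\eta$,
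\begin{equation}\label{eq:diff}
\xi_{t+1}=\xi_t-\eta h(\xi_t)+\frac{\eta}{\sqrt n}\,\g_t,\qquad \xi_0=\theta_0,
\end{equation}
with independent $\g_t\sim\N(0,I)$. Suppose that $X-h(\theta)$ has bounded relative entropy to the Gaussian and a bounded moment of some order $q>4$. Their Theorem 3.1 then bounds the total variation distance between the two paths of length $T$ by $O(\sqrt{T/n})$.

This paper asks how far that bound can be improved if the target \eqref{eq:diff} is kept, the number of samples is essentially kept, and only the computation of $Y_t$ is changed.

\subsection{Motivation}

A sharper analysis of MasGrad will not extend its horizon. Take $p=1$ and $\ell(\theta,z)=\theta z$, where $z$ has mean zero, variance one and third moment $\gamma\ne0$. Then
\[
\E\sin(\sqrt n\,Y_t)=-\frac{\gamma e^{-1/2}}{6\sqrt n}+o(n^{-1/2}),
\]
while the corresponding Gaussian expectation is zero. The two paths can therefore be told apart once $T\gg n$.

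One may try to cancel the third cumulant, then the fourth, and so on. But these cumulants are unknown and vary with $\theta$. Moreover, a formal correction of a density need not be a density. We will see that the first difficulty disappears if signed densities are allowed. The real limits come from the requirement of positivity, and from outliers too rare to be seen.

An \emph{$m$-sample rule} is a randomized function $Y$ of $m$ independent draws from an unknown law $P$. Its target is $\N(h,I/n)$, where $h$ is the mean of $P$. For $2<q\le\infty$, define
\[
\mathcal P_q(B)=\big\{P \text{ on }\R^p:\ \Cov_P X\preceq I,\ \ \|X-\E X\|_{L^q(P)}\le B\big\}.
\]
The mean is unrestricted, lattice laws are allowed, and $\V^2$ need only dominate the covariance of the gradient.

\paragraph{Notations.}
The law of $Y$ is $\mu(Y)$, and $\theta_{0:T}=(\theta_0,\dots,\theta_T)$. We normalize $\TV\le1$ and put $\He^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Thus $\He^2\le\TV\le\sqrt2\,\He$ and $\He^2\le\chi^2$. The standard Gaussian density is $\varphi$, and $\widehat w(t)=\int e^{it\cdot x}w(dx)$. The dot product on $\mathbb C^p$ is bilinear. For a real cubic form $\Psi$, let $\|\Psi\|=\max_{\|s\|=1}|\Psi(s)|$. Positive constants $c,C$ may change from line to line, and depend only on the parameters fixed in the statement at hand.

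\subsection{Contributions and Organization}

\noindent\textbf{Finitely many moments.}\quad
Over losses with every $P_\theta\in\mathcal P_q(B)$, the best achievable distance between the paths is
\[
\TV\big(\mu(\theta_{0:T}),\mu(\xi_{0:T})\big)\ \asymp\ \min\Big\{1,\sqrt{T/n^{q-2}}\Big\}.
\]
The upper bound uses \eqref{eq:alg} with a $(1+\varepsilon)n$-sample rule, for any fixed $\varepsilon>0$. The lower bound holds for every algorithm with $O(nT)$ queries, even one that pools information across steps. Under the $4+\delta$ moments assumed in \cite{LS}, the optimal horizon is thus $n^{2+\delta}$ instead of $n$. See Section~\ref{sec:moments}.

\smallskip
\noindent\textbf{Bounded gradients.}\quad
Over $\mathcal P_\infty(B)$, the best error $\delta_*$ of an $(n+\Delta)$-sample rule satisfies
\[
\log\frac1{\delta_*}\ \asymp\ \frac{\Delta^3}{n^2}\log\frac n\Delta,\qquad Cn^{2/3}\le\Delta\le cn .
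\]
For a large constant $A$, an extra $An^{2/3}$ samples buy a horizon of $n^{\Theta(A^3)}$ steps. An extra $\varepsilon n$ samples buy an exponentially long one. See Section~\ref{sec:bounded}.

\smallskip
Section~\ref{sec:rule} gives the construction behind both upper bounds. The proofs are in Appendix~\ref{sec:proofs}.

\section{Relations to the Literature}

The bound in \cite{LS} rests on the entropic central limit theorem \cite{BCG}. Later comparisons of stochastic gradient methods with Langevin dynamics include \cite{CYBJ} and \cite{DNR}. The latter also corrects the injected noise for the covariance of the mini-batch. These works bound the error of particular schemes, at polynomial rates.

The closest recent work is that of Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} on high-accuracy sampling with stochastic gradients; see also \cite{OW} for sampling complexity in fixed dimension. Applied to a linear potential, Theorem 3.2 of \cite{CCDR} produces $\N(h,I/n)$ to accuracy $\delta$ from $n\operatorname{polylog}(1/\delta)$ light-tailed samples. Their Proposition 4.1 is a two-point lower bound showing that heavy tails obstruct such accuracy for a single output. Our upper bounds operate in a regime that their guarantee does not reach, where the ratio of the batch size to $n$ is close to one. Our lower bounds concern the accumulation of error along a path and the second-order term of the sample size.

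The one-step error $\delta_*$ is a deficiency in the sense of Le Cam \cite{LeCam}. Polynomial rates for the distance between sampling experiments and Gaussian experiments appear in \cite{Carter,RSH}, and the value of additional observations is studied in \cite{Mammen}. Lou, Bresler and Pananjady \cite{LBP} obtain exponentially small deficiencies for Laplace, Erlang and uniform location families. They find a signed kernel and sample from its normalized positive part, and we follow this strategy. In their examples the noise law is known, whereas here it is not. We are not aware of an earlier appearance of the $n^{2/3}$ threshold.

Several tools are borrowed. These are the Poisson product estimator \cite{Wagner,BPRF}, the saddlepoint method \cite{Daniels}, atomic solutions of truncated moment problems \cite{Richter}, and the sign flip that generates skewed Gaussian laws \cite{Azzalini}. Hiding a shift of the mean in rare outliers is standard in lower bounds for mean estimation \cite{DLLO}. The obstruction behind Theorem~\ref{thm:bounded} is a quantitative instance of Marcinkiewicz's theorem \cite{Marcinkiewicz}, by which the exponential of a cubic is not a characteristic function.

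\section{The Optimal Horizon under Moment Conditions}\label{sec:moments}

\begin{thm}[Upper bound]\label{thm:upper}
Fix $p$, $q\in(2,\infty)$, $B$ and $\varepsilon>0$. For every $n$ there is a rule $Y$ using at most $(1+\varepsilon)n$ samples such that
\[
\He^2\big(\mu(Y),\N(h,I/n)\big)\le Cn^{2-q}\qquad\text{for all }P\in\mathcal P_q(B).
\]
If $P_\theta\in\mathcal P_q(B)$ for all $\theta$, then \eqref{eq:alg} with this rule satisfies, for all $\eta$, $\theta_0$ and $T$,
\[
\TV\big(\mu(\theta_{0:T}),\mu(\xi_{0:T})\big)\le C\sqrt{T/n^{q-2}} .
\]
\end{thm}

\begin{remark}
For smooth non-convex landscapes, Theorem 5.1 of \cite{LS} uses $O(\epsilon^{-4}\delta^{-2})$ samples to reach an $\epsilon$-stationary point with path error $O(\delta)$. Take their parameters for $\delta=1$, so that $T=n\asymp\epsilon^{-2}$ and $\E\min_{t\le T}\|\nabla L(\xi_t)\|\le\epsilon$. Our rule then uses $O(\epsilon^{-4})$ samples and has path error $O(\epsilon^{q-3})$. The minimum gradient norm along any path is at most $\|\nabla L(\theta_0)\|$, so for $q\ge4$ we also get $\E\min_{t\le T}\|\nabla L(\theta_t)\|=O(\epsilon)$. The factor $\delta^{-2}$ paid for inference thus disappears for all $\delta\ge\epsilon^{q-3}$.
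\end{remark}

In the converse, an \emph{algorithm} may query any points $\theta$, adaptively and at random. Each query returns $\nabla_\theta\ell(\theta,\mathbf z)$ for a fresh $\mathbf z$. After all its queries the algorithm outputs a path, which need not have the form \eqref{eq:alg}.

\begin{thm}[Lower bound for all algorithms]\label{thm:lower}
Fix $p$, $q\in(2,\infty)$, $A\ge1$ and $B>(\E\|\g\|^q)^{1/q}$, where $\g\sim\N(0,I)$. Let $\eta=1/2$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge1$, some initial point and some finite family of smooth losses have the following properties.
\begin{enumerate}
\item Every loss in the family has gradient covariance $\V^2\equiv I$ and satisfies $\frac12I\preceq\nabla^2L\preceq\frac32I$. For every $\theta$, we have $P_\theta\in\mathcal P_q(B)$ and $D_{\rm KL}(\mu(X-h(\theta))\,\|\,\mu(\g))\le1$.
\item If an algorithm makes at most $AnT$ queries in expectation on each loss in the family, then on one of them its output satisfies
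\[
\TV\big(\mu(\theta_{0:T}),\mu(\xi_{0:T})\big)\ge c\min\Big\{1,\sqrt{T/n^{q-2}}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
For $q>4$ these losses satisfy assumptions (A.1) and (A.2) of \cite{LS}, so the exponent $q-2$ is optimal within the setting of that paper. The initial point is at distance about $2^T$ from the minimizer. This is the regime in which a strongly convex problem takes about $T$ steps to solve.
\end{remark}

\section{Bounded Gradients and the $n^{2/3}$ Threshold}\label{sec:bounded}

For bounded gradients, Theorem~\ref{thm:upper} gives every polynomial horizon. The question becomes how many extra samples this takes. Define
\[
\delta_*(n,\Delta)=\inf_{(n+\Delta)\text{-sample rules }Y}\ \ \sup_{P\in\mathcal P_\infty(B)}\TV\big(\mu(Y),\N(h,I/n)\big).
\]

\begin{thm}[The value of extra samples]\label{thm:bounded}
Fix $p$ and $B>1$. There are constants $c,C>0$ such that, for all integers $n,\Delta\geq 1$ with $Cn^{2/3}\le\Delta\le cn$,
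\[
\Big(\frac\Delta n\Big)^{C\Delta^3/n^2}\ \le\ \delta_*(n,\Delta)\ \le\ \Big(\frac\Delta n\Big)^{c\Delta^3/n^2}.
\]
\end{thm}

\begin{remark}
Since $\delta_*$ is non-increasing in $\Delta$, it decays faster than every power of $n$ if and only if $\Delta/n^{2/3}\to\infty$. Define the horizon of a rule as the largest $T$ for which \eqref{eq:alg} has path error at most $1/2$ whenever all $P_\theta\in\mathcal P_\infty(B)$. By Lemma~\ref{lem:path}, a rule with worst-case one-step error $\delta$ has horizon between $\lfloor1/(2\delta)\rfloor$ and $2/\delta^2$. In the range of the theorem, the best horizon is therefore
\[
\exp\Big\{\Theta\Big(\frac{\Delta^3}{n^2}\log\frac n\Delta\Big)\Big\}.
\]
\end{remark}

\begin{remark}
Here is the intuition for the exponent. Suppose $Y$ is very nearly Gaussian throughout a skewed exponential family. This determines the joint moments of $Y$ and the sample mean $\bar X$. The residual $\sqrt n(Y-\bar X)$ is forced to have variance about $\Delta/n$, third cumulant of order $n^{-1/2}$, and much smaller higher cumulants. Such a distribution can exist only if its standardized skewness $n/\Delta^{3/2}$ is small.
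\end{remark}

\section{Construction of the Rule}\label{sec:rule}

\subsection{Centering and Poissonization}\label{sec:poisson}

Let $0<\varepsilon\le1$, and put $\tau=\varepsilon/20$ and $\lambda=(1+\varepsilon/2)n$. Reserve $\lfloor\varepsilon n/4\rfloor$ samples as a pilot, and compute from them an estimate $\hat h$ of $h$. Draw $N\sim\mathrm{Poisson}(\lambda)$, take $N$ further samples, and set
\[
a_j=\frac{\sqrt n}{\lambda}(X_j-\hat h),\qquad j=1,\dots,N .
\]
The budget $(1+\varepsilon)n$ is exceeded with probability at most $e^{-c\varepsilon^2n}$, in which case the rule outputs $0$. Up to this error we may treat the supply of samples as unlimited.

Given the pilot, the $a_j$ form a Poisson process. If $\|\hat h-h\|^2\le\tau$, its intensity $\nu$ satisfies
\begin{equation}\label{eq:intensity}
\int a\,d\nu=\sqrt n(h-\hat h),\qquad
\int aa^T\,d\nu\preceq\frac{1+\tau}{1+\varepsilon/2}\,I\preceq(1-6\tau)I .
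\end{equation}
It remains to produce $W$ with law close to $\N(\int a\,d\nu,I)$. The rule then returns $Y=\hat h+W/\sqrt n$.

\subsection{From a Poisson process to a Gaussian}

Write $m_\nu=\int a\,d\nu$ and $\Psi_\nu(s)=\frac13\int(a\cdot s)^3\,d\nu$.

\begin{proposition}\label{prop:main}
Fix $p$. There are $c,C>0$ with the following property. Let $0<\tau\le c$ and $\alpha>0$ satisfy $K:=\tau^3/\alpha^2\ge C$, and let $\Psi$ be a real cubic form. Then there is a randomized function $W$ of a finite point configuration, depending only on $(\tau,\alpha,\Psi)$, such that
\[
\TV\big(\mu(W),\N(m_\nu,I)\big)\le\tau^{cK}
\]
whenever the configuration is a Poisson process whose intensity $\nu$ is finite, is supported in $\{\|a\|\le\alpha\}$, and satisfies
\[
\int aa^Td\nu\preceq(1-3\tau)I,\qquad\|\Psi-\Psi_\nu\|\le\sqrt\tau\,\alpha .
\]
\end{proposition}

\begin{remark}
The starting point is the identity
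\[
\E\prod_j(1-a_j\cdot\nabla)\,\varphi=\varphi(\cdot-m_\nu).
\]
It removes all higher cumulants at once, but the random function on the left takes negative values. We factor it as a convolution, using $\Psi$ to move the cubic term into a factor that does not depend on the points. The other factor is then positive except far in its tails. The cubic factor is replaced by a probability measure with the same first $\Theta(K)$ moments. This replacement is what yields the sharp logarithm in Theorem~\ref{thm:bounded}.
\end{remark}

\section{Further Discussions}

As in \cite{LS}, the dimension is fixed. We count stochastic gradients and make no claim about arithmetic cost.

The two lower bounds differ in scope. Theorem~\ref{thm:lower} covers all algorithms and holds when the covariance is known exactly. The lower bound in Theorem~\ref{thm:bounded} concerns rules with a fixed maximal batch size, and uses laws with variance in $[1-C(\Delta/n)^{3/2},1]$. At the threshold this window has width $O(n^{-1/2})$, the usual accuracy of a covariance estimated from $O(n)$ samples. When the covariance is known exactly, our upper bound still applies, but the second moments can serve as control variates and fewer extra samples might suffice. We leave that case open, along with the optimal dependence on $p$.

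\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\varepsilon$ is small and $n$ is large. Put $\delta_n=n^{1-q/2}$. In Section~\ref{sec:poisson}, let $\hat h$ be the coordinatewise median of the means of pilot blocks of a large constant size. By the inequalities of Chebyshev and Hoeffding, $\|\hat h-h\|^2\le\tau$ except with probability $Ce^{-cn}$. Condition on such a pilot. Then \eqref{eq:intensity} holds, and
\[
\int\|a\|^q\,d\nu\le\lambda(\sqrt n/\lambda)^q(B+1)^q\le C\delta_n .
\]
Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction to $\|a\|\le1/\log n$. The small and the large points form independent Poisson processes.

\emph{Small points.} Divide them by $\sqrt{1-\tau}$ and apply Proposition~\ref{prop:main} with $\Psi=0$ and $\alpha=2/(\sqrt\tau\log n)$. The rescaled intensity has second moment matrix at most $(1-3\tau)I$ and is supported in the ball of radius $\sqrt\tau\alpha$. Its cubic form therefore has norm at most $\sqrt\tau\alpha$, as required. Scaling back gives $W_1$ with
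\[
\TV\big(\mu(W_1),\N(m_{\nu_1},(1-\tau)I)\big)\le e^{-c\log^2n}.
\]

\emph{Large points.} Let $S$ be their sum divided by $\sqrt\tau$, and put $s=\E S=m_{\nu_2}/\sqrt\tau$. Their number $N_2$ is Poisson with mean at most $C\delta_n\log^qn\le1$. H\"older's inequality and the Mecke formula give
\[
\E\|S\|^q\le C\,\E(N_2+1)^{q-1}\int\|a\|^q\,d\nu_2\le C\delta_n .
\]
Also $\|s\|\le C\delta_n\log^{q-1}n$, so $\|s\|^2\le\delta_n$ for large $n$.

Let $\clip$ denote projection onto $[-1,1]$. Draw $\g\sim\N(0,I)$. Put $W_2=\g$ with probability $(1+\clip(S\cdot\g))/2$, and $W_2=-\g$ otherwise. The density of $W_2$ is $\varphi(x)(1+\E\clip(S\cdot x))$. Since $|\clip(y)-y|\le|y|^q$, we have
\[
|\E\clip(S\cdot x)-s\cdot x|\le C\delta_n\|x\|^q .
\]
Taylor's theorem gives
\[
|\varphi(x-s)-\varphi(x)(1+s\cdot x)|\le C\|s\|^2e^{2\|x\|}\varphi(x),
\]
and $\varphi(x-s)\ge e^{-\|x\|-1/2}\varphi(x)$. Hence $\chi^2(\mu(W_2)\,\|\,\N(s,I))\le C\delta_n^2$.

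\emph{Conclusion.} Set $W=W_1+\sqrt\tau W_2$. Subadditivity over products and data processing give $\He^2(\mu(W),\N(m_\nu,I))\le C\delta_n^2$. By convexity of $\He^2$, averaging over the pilot yields the stated bound for $Y$. Failure of the pilot and overflow of the budget contribute exponentially small terms. The path bound follows from Lemma~\ref{lem:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We describe the first coordinate. Each further coordinate contributes $\theta_j^2/2+\theta_jG_j$ to the loss, with independent standard Gaussians $G_j$, and plays no role in the test below.

\emph{The family.} For a small constant $c_0>0$, set
\[
a=32A\sqrt n,\qquad \pi_n=c_0\min\Big\{n^{-q/2},\frac1{n\sqrt T}\Big\},\qquad
\kappa=n\pi_n\sqrt T=c_0\min\Big\{\sqrt{T/n^{q-2}},1\Big\}.
\]
Let $x_t=2^{T-t}$ and $\theta_0=x_0$. Fix a smooth $\psi_0:\R\to[0,1]$ that equals one on $[7/8,9/8]$ and is supported in $(3/4,5/4)$. The \emph{cells} $(3x_t/4,5x_t/4)$, $0\le t<T$, are disjoint. For $\omega\in\{\pm1\}^T$, let $u(\theta)=\sum_{t<T}\omega_t\psi_0(\theta/x_t)$.

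The data are $\mathbf z=(G,E)$, with independent $G\sim\N(0,1)$ and $E\sim\mathrm{Bernoulli}(\pi_n)$. Define the loss by
\[
\partial_\theta\ell(\theta,\mathbf z)=\theta+\sqrt{1-v\,u(\theta)^2}\;G+a\,u(\theta)E,\qquad v=a^2\pi_n(1-\pi_n).
\]
For small $c_0$ we have $v\le1/2$. The gradient has variance exactly one and mean $h(\theta)=\theta+a\pi_nu(\theta)$. Since $u'$ is bounded and $a\pi_n=O(n^{-1/2})$, the Hessian bounds hold for large $n$.

The centered gradient vector has $L^q$ norm at most $(\E\|\g\|^q)^{1/q}+2a\pi_n^{1/q}$, which is at most $B$ for small $c_0$. Adding an independent variable does not decrease differential entropy, so the relative entropy to the Gaussian is at most $-\frac12\log(1-v)\le1$. This proves the first assertion.

For the second, take $\omega$ uniformly at random. With $\sign(0)=1$, we test a path by $\sin S$, where
\[
S=\frac1{\sqrt T}\sum_{t<T}\omega_t\sign(\theta_t-2\theta_{t+1}).
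\]

\emph{The diffusion.} From \eqref{eq:diff},
\[
\frac{\xi_{t+1}}{x_{t+1}}=\frac{\xi_t}{x_t}+\frac{\g_t/\sqrt n-a\pi_nu(\xi_t)}{x_t}.
\]
Since $\sum_{t<T}1/x_t\le1$, Jensen's inequality gives $\E\exp\{(\sum_{t<T}|\g_t|/x_t)^2/4\}\le\sqrt2$. For large $n$ we have $a\pi_n\le1/16$. Thus, outside an event of probability $2e^{-n/1024}$, we have $|\xi_t/x_t-1|\le1/8$ and hence $u(\xi_t)=\omega_t$ for all $t<T$. In that case $S$ equals
\[
S^*=\frac1{\sqrt T}\sum_{t<T}\sign(b-\omega_t\g_t),\qquad b=\sqrt n\,a\pi_n=\frac{32A\kappa}{\sqrt T}.
\]
Take $c_0$ so small that $b\sqrt T\le1/2$. The signs in $S^*$ are independent, with a common mean $b'\in[b/2,b]$. Therefore
\[
\E e^{iS^*}=\big(\cos T^{-1/2}+ib'\sin T^{-1/2}\big)^T .
\]
This number has modulus at least $(1-1/(2T))^T\ge1/2$. Its argument $T\arctan(b'\tan T^{-1/2})$ lies in $[b\sqrt T/4,\,2b\sqrt T]\subset[0,1]$. So $\E\sin S^*\ge b\sqrt T/16=2A\kappa$, and for the diffusion
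\begin{equation}\label{eq:target}
\E\sin S\ge2A\kappa-4e^{-n/1024}.
\end{equation}

\emph{The algorithm.} Call a cell \emph{revealed} if some query in it has $E=1$. The function $u^2$ does not depend on $\omega$, so neither does the answer to a query with $E=0$. A query with $E=1$ involves at most the sign of the cell containing it.

Fix the data sequence and the internal randomness of the algorithm. Reversing the signs of all unrevealed cells leaves the run unchanged. This operation is therefore an involution of $\{\pm1\}^T$, and it preserves the uniform law. Split $S=S_{\rm r}+S_{\rm u}$ into its revealed and unrevealed terms. The involution sends $S$ to $S_{\rm r}-S_{\rm u}$, so
\begin{equation}\label{eq:source}
\E\sin S=\E[\sin S_{\rm r}\cos S_{\rm u}]\le\E|S_{\rm r}|\le\frac{\pi_nAnT}{\sqrt T}=A\kappa .
\end{equation}
The last inequality holds because the expected number of queries with $E=1$ is $\pi_n$ times the expected number of queries.

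By \eqref{eq:target} and \eqref{eq:source}, some $\omega$ has $2\TV\ge A\kappa-4e^{-n/1024}$. Since $\kappa\ge c_0n^{1-q/2}$, this gives $\TV\ge\kappa/4$ for large $n$, uniformly in $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $\varepsilon=\Delta/n$ and $m=n+\Delta$. By the choice of constants in the statement, we may assume that $\varepsilon$ is small and $\varepsilon^3n$ is large.

\medskip\noindent\textbf{Upper bound.}
Let $\hat h$ be the mean of the first half of the pilot. Then $\|X-\hat h\|\le2B$, so $\nu$ is supported in the ball of radius $\alpha=2B/\sqrt n$. Conditionally on $\hat h$,
\[
\Psi_\nu(s)=\frac{n^{3/2}}{3\lambda^2}\,\E\big((X-\hat h)\cdot s\big)^3 .
\]
Define $\Psi$ by replacing this expectation with the average over the second half of the pilot. Each half has at least $c\varepsilon n$ samples, and we need accuracy $c\sqrt\tau$ for finitely many bounded means. By Hoeffding's inequality, both $\|\hat h-h\|^2\le\tau$ and $\|\Psi-\Psi_\nu\|\le\sqrt\tau\alpha$ hold except with probability $Ce^{-c\varepsilon^2n}$.

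Proposition~\ref{prop:main} now applies with $K=\tau^3n/(4B^2)$. The total error is at most $\tau^{cK}+Ce^{-c\varepsilon^2n}\le\varepsilon^{c'\varepsilon^3n}$.

\medskip\noindent\textbf{Lower bound.}
It suffices to treat $p=1$, since we may set the other coordinates of $X$ to zero and keep the first coordinate of $Y$. Fix $1<b<B$, and let $P_0$ be the mean-zero law on $\{b,-1/b\}$. It has variance one and third moment $\gamma=b-1/b>0$. Put
\[
\Lambda(u)=\log\E_0e^{uX}=\frac{u^2}2+\frac{\gamma u^3}6+O(u^4),\qquad dP_u=e^{ux-\Lambda(u)}dP_0 .
\]
The function $\Lambda$ is analytic near $0$ in $\mathbb C$. For small $u\le0$ we have $\Lambda''(u)\le1$ and $P_u\in\mathcal P_\infty(B)$. The mean of $P_u$ is $\Lambda'(u)$.

Set $K=m\varepsilon^3$ and $M=C_1K\log(1/\varepsilon)$, where $C_1$ is large. The other constants below do not depend on $C_1$. Suppose that some rule $Y$ has error at most $e^{-M}$ throughout $\mathcal P_\infty(B)$. We derive a contradiction in three steps.

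\emph{Step 1: the joint transform.} Let $S=\sum_{j\le m}X_j$, and let $\widetilde Y$ be the projection of $\sqrt nY$ onto $[-\sqrt M,\sqrt M]$. For complex $u,\sigma$ with $|u|\le2\varepsilon^{3/2}$ and $|\sigma|\le\sqrt K$, define the analytic function
\[
D(u,\sigma)=\E_0e^{uS+\sigma\widetilde Y}-\exp\big\{m\Lambda(u)+\sigma\sqrt n\Lambda'(u)+\sigma^2/2\big\}.
\]
On this domain $|m\Lambda(u)|\le CK$ and $|\sqrt n\Lambda'(u)|\le C\sqrt K$. Hence
\begin{equation}\label{eq:crude}
|D(u,\sigma)|\le2e^{CK+\sqrt{KM}}.
\end{equation}
For real $u\in[-2\varepsilon^{3/2},0]$, let $G_u\sim\N(\sqrt n\Lambda'(u),1)$. A change of measure gives
\[
D(u,\sigma)=e^{m\Lambda(u)}\big(\E_ue^{\sigma\widetilde Y}-\E e^{\sigma G_u}\big).
\]
Compare $\widetilde Y$ with the projection of $G_u$ using the assumed error bound, and then remove the projection. This yields
\begin{equation}\label{eq:slit}
|D(u,\sigma)|\le2e^{CK}\Big(e^{-M+\sqrt{KM}}+\E\big[e^{\sqrt K|G_u|};\,|G_u|>\sqrt M\big]\Big)\le e^{-M/20}.
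\end{equation}
For the last inequality we used Cauchy--Schwarz and $\mathbb P(|G_u|>\sqrt M)\le2e^{-M/8}$, with $M/K$ large.

Consider the disc $|u|<2\varepsilon^{3/2}$ slit along its negative radius. Seen from any point with $|u|\le\varepsilon^{3/2}$, the slit has harmonic measure at least an absolute constant. The two-constants theorem, applied with \eqref{eq:crude} and \eqref{eq:slit} and with $M/K$ large, gives
\begin{equation}\label{eq:cont}
|D(u,\sigma)|\le e^{-cM}\qquad\text{for }|u|\le\varepsilon^{3/2},\ |\sigma|\le\sqrt K .
\end{equation}

\emph{Step 2: the residual.} Let $Z=\varepsilon S-\varepsilon m\widetilde Y/\sqrt n$, a bounded real random variable. Substitute $u=\varepsilon\zeta$ and $\sigma=-\varepsilon m\zeta/\sqrt n$. The exponent in the definition of $D$ becomes
\[
m\Big[\Lambda(u)-u\Lambda'(u)+(1+\varepsilon)\frac{u^2}2\Big]=Kf(\zeta),\qquad
f(\zeta)=\frac{\zeta^2}2-\frac{\gamma\zeta^3}3+O(\varepsilon\zeta^4).
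\]
For small $\varepsilon$, the function $f$ is analytic, and the expansion is uniform, on $|\zeta|\le4/\gamma$. Write $e^{Kf(\zeta)}=\sum_jb_j\zeta^j$, so that $b_0=1$ and $b_1=0$. By \eqref{eq:cont}, $|\E_0e^{\zeta Z}-e^{Kf(\zeta)}|\le e^{-cM}$ for $|\zeta|\le\sqrt\varepsilon/2$. Cauchy's estimate gives
\begin{equation}\label{eq:mom}
\Big|\frac{\E_0Z^j}{j!}-b_j\Big|\le e^{-cM}\Big(\frac2{\sqrt\varepsilon}\Big)^j .
\end{equation}

\emph{Step 3: positivity fails.} Let $\zeta_1=2/\gamma$. Then $f(\zeta_1)=-2/(3\gamma^2)+O(\varepsilon)$, so $e^{Kf(\zeta_1)}\le1/4$ because $K$ is large. Cauchy's estimate on $|\zeta|=2\zeta_1$ gives $|b_j|\zeta_1^j\le e^{CK}2^{-j}$. We can therefore choose an even $d$ with $2\le d\le C'K$ and $\sum_{j>d}|b_j|\zeta_1^j\le1/4$. It follows that
\[
\sum_{j=2}^db_j\zeta_1^j\le-\frac12 .
\]
On the other hand, $\sum_{j=2}^dx^j/j!\ge0$ for all real $x$. Indeed, this polynomial vanishes with its derivative at $0$. Its second derivative is a Taylor polynomial of $e^x$ of even degree, and so is positive. Taking $x=\zeta_1Z$ and using \eqref{eq:mom}, we get
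\[
\frac12\le e^{-cM}\sum_{j=2}^d\Big(\frac{2\zeta_1}{\sqrt\varepsilon}\Big)^j\le\exp\{-cM+CK\log(1/\varepsilon)\}.
\]
This is false for large $C_1$. Hence $\delta_*\ge e^{-M}\ge\varepsilon^{2C_1\varepsilon^3n}$.
\end{proof}

\subsection{Proof of the Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The hypotheses on $\nu$ imply $\|\Psi\|\le2\alpha$, so we may assume this.

\emph{Step 1: a signed kernel.} Define the real random function $v$ by
\[
\widehat v(t)=e^{-(1-\tau)\|t\|^2/2+i\Psi(t)}\prod_j(1+ia_j\cdot t).
\]
For bounded complex $f$, a Poisson process satisfies $\E\prod_j(1+f(a_j))=\exp\int f\,d\nu$. Taking $f(a)=ia\cdot t$ and then $f(a)=(a\cdot t)^2$ gives
\begin{equation}\label{eq:mean}
\E\widehat v(t)=e^{im_\nu\cdot t-(1-\tau)\|t\|^2/2+i\Psi(t)},\qquad
\big(\E|\widehat v(t)|^2\big)^{1/2}\le e^{-\tau\|t\|^2}.
\end{equation}
By Fourier inversion and Minkowski's inequality,
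\begin{equation}\label{eq:L2}
\sup_y\big(\E v(y)^2\big)^{1/2}\le C\tau^{-p/2}.
\end{equation}

Put $\Psi_a(s)=\frac13\sum_j(a_j\cdot s)^3$, and define the event
\[
\mathcal G=\Big\{\sum_ja_ja_j^T\preceq(1-2\tau)I,\quad\|\Psi-\Psi_a\|\le2\sqrt\tau\alpha\Big\}.
\]
Bernstein's inequality for Poisson sums states that
\[
\mathbb P\Big(\Big|\sum_jf(a_j)-\int f\,d\nu\Big|>x\Big)\le2\exp\Big\{-\frac{x^2}{2\int f^2d\nu+2\|f\|_\infty x/3}\Big\}.
\]
Apply it to the quadratic monomials, which have $\int f^2d\nu\le\alpha^2$ and $\|f\|_\infty\le\alpha^2$, with $x=\tau/p$. Apply it also to the cubic monomials, which have $\int f^2d\nu\le\alpha^4$ and $\|f\|_\infty\le\alpha^3$, with $x=c\sqrt\tau\alpha$. We obtain
\begin{equation}\label{eq:bad}
\mathbb P(\mathcal G^c)\le Ce^{-c\tau^2/\alpha^2}=Ce^{-cK/\tau}.
\end{equation}

\emph{Step 2: the kernel is nearly positive on $\mathcal G$.} We check the hypotheses of Lemma~\ref{lem:saddle} for
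\[
F(z)=e^{(1-\tau)z\cdot z/2-\Psi(z)}\prod_j(1+a_j\cdot z)e^{-a_j\cdot z},\qquad r=c_1\sqrt\tau/\alpha,
\]
with $c_1$ small. The function $w$ of that lemma satisfies $v(y)=w(y-\sum_ja_j)$.

For $\|s\|\le r$ we have $|a_j\cdot s|\le c_1\sqrt\tau\le1/2$, so $F(s)>0$. Put $\tilde a_j=a_j/(1+a_j\cdot s)$. Using $(1+x)^{-2}=1-2x+O(x^2)$, we find that the Hessian of $\log F$ is
\begin{align*}
D_s&=(1-\tau)I-\nabla^2\Psi(s)-\sum_j\tilde a_j\tilde a_j^T\\
&=(1-\tau)I-\sum_ja_ja_j^T+\nabla^2(\Psi_a-\Psi)(s)+O(\alpha^2\|s\|^2).
\end{align*}
The last two terms have norm at most $C(\sqrt\tau\alpha r+\alpha^2r^2)$, which is at most $\tau/2$ for small $c_1$. Thus $(\tau/2)I\preceq D_s\preceq2I$.

Let $\chi(u)=(1+iu)e^{-iu-u^2/2}$. For real $u$ we have $|\chi(u)|\le1$ and $|\chi(u)e^{iu^3/3}-1|\le Cu^4$. The second bound follows from Taylor's theorem when $|u|\le1$, and from the first bound otherwise. Now use the identities
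\begin{gather*}
\Psi(s+it)=\Psi(s)+it\cdot\nabla\Psi(s)-\tfrac12t^T\nabla^2\Psi(s)t-i\Psi(t),\\
1+a_j\cdot(s+it)=(1+a_j\cdot s)(1+i\tilde a_j\cdot t).
\end{gather*}
They give the factorization \eqref{eq:factor} with $R_s(t)=e^{i\Psi(t)}\prod_j\chi(\tilde a_j\cdot t)$. In particular $|R_s|\le1$. On $\mathcal G$,
\[
\sum_j\big|(\tilde a_j\cdot t)^3-(a_j\cdot t)^3\big|\le C\sqrt\tau\sum_j|a_j\cdot t|^3\le C\sqrt\tau\alpha\|t\|^3 .
\]
Consequently
\begin{align*}
|R_s(t)-1|&\le\Big|\Psi(t)-\frac13\sum_j(\tilde a_j\cdot t)^3\Big|+C\sum_j(\tilde a_j\cdot t)^4\\
&\le C\big(\sqrt\tau\alpha\|t\|^3+\alpha^2\|t\|^4\big)\le C\frac\alpha\tau\big(1+\tau^2\|t\|^4\big).
\end{align*}
Since $\alpha/\tau=\sqrt{\tau/K}$ is small, Lemma~\ref{lem:saddle} applies.

We have $r\ge1$ and $\tau r^2=c_1^2K/\tau$. Wherever $w(x)<0$, the lemma gives $J(x)\ge\max\{\tau r^2/4,\|x\|-1\}$. Hence the negative part of $w$ satisfies
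\[
w^-(x)\le C\tau^{-p/2}e^{-cK/\tau-\|x\|/2}.
\]
Also $\|w\|_\infty\le C\tau^{-p/2}$ and $\int w=1$. On $\mathcal G$, define the probability density $\bar v=v^+/\int v^+$. These bounds give $\|\bar v-v\|_\infty\le C\tau^{-p}e^{-cK/\tau}$. Off $\mathcal G$, put $\bar v=\varphi$. By \eqref{eq:L2}, \eqref{eq:bad} and Cauchy--Schwarz,
\begin{equation}\label{eq:repair}
\|\E\bar v-\E v\|_\infty\le C\tau^{-p}e^{-cK/\tau}.
\end{equation}

\emph{Step 3: restoring the cubic term.} Apply Lemma~\ref{lem:match} with $\Psi_0=\tau^{-3/2}\Psi$ and $\kappa=2/\sqrt K$. This gives $k\ge cK$ and a probability measure $\rho$. Draw $W'$ from $\bar v$, draw $U\sim\rho$ independently of everything else, and output
\[
W=W'+\sqrt\tau\,U .
\]
The density of $W$ is $f=(\E\bar v)*\mu(\sqrt\tau U)$. By \eqref{eq:mean} and Lemma~\ref{lem:match},
\[
\big|\E\widehat v(t)\,\widehat\rho(\sqrt\tau t)-e^{im_\nu\cdot t-\|t\|^2/2}\big|\le e^{-(1-\tau)\|t\|^2/2}\Big(\frac{C\sqrt\tau\|t\|}{\sqrt k}\Big)^k .
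\]
The right side has integral at most $(C\sqrt\tau)^k$. Fourier inversion and \eqref{eq:repair} give
\[
\delta:=\|f-\varphi(\cdot-m_\nu)\|_\infty\le(C\sqrt\tau)^k+C\tau^{-p}e^{-cK/\tau}.
\]
Finally,
\[
\TV\big(\mu(W),\N(m_\nu,I)\big)=\int\big(\varphi(\cdot-m_\nu)-f\big)^+\le\int\min\{\varphi,\delta\}\le C\sqrt\delta .
\]
For small $\tau$ and large $K$, this is at most $\tau^{c'K}$.
\end{proof}

\subsection{Proof of Lemmas}

\begin{lem}[From one step to a path]\label{lem:path}
Suppose that, at every $P_\theta$, a rule has squared Hellinger error at most $e$ and total variation error at most $\delta$. Then the path error of \eqref{eq:alg} is at most $\min\{\sqrt{2Te},T\delta\}$. Conversely, suppose its total variation error at $P$ equals $\delta$. Then for $\ell(\theta,\mathbf z)=\theta\cdot\mathbf z$, $\mathbf z\sim P$, $\V=I$ and $\eta>0$, the path error is at least $1-\exp(-T\delta^2/2)$.
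\end{lem}

\begin{proof}
Integrating out the steps from last to first shows that the affinity $1-\He^2$ of the two path laws is at least $(1-e)^T\ge1-Te$. A step-by-step coupling gives the bound $T\delta$. For the linear loss, both paths have i.i.d.\ increments, so their affinity is at most $(1-\delta^2/2)^T$. Now use $\TV\ge\He^2$.
\end{proof}

\begin{lem}[Positivity at a saddle point]\label{lem:saddle}
Fix $p$, and put $c_p=(2+8\E\|\g\|^4)^{-1}$. Let $0<\tau\le1$ and $r>0$. Let $F$ be entire on $\mathbb C^p$, real on $\R^p$, and positive on the real ball $\|s\|\le r$. Suppose that $\psi=\log F$ has $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose also that, for $\|s\|\le r$, the matrix $D_s=\nabla^2\psi(s)$ satisfies $(\tau/2)I\preceq D_s\preceq2I$, and that
\begin{equation}\label{eq:factor}
F(s+it)=F(s)\,e^{it\cdot\nabla\psi(s)-t^TD_st/2}R_s(t)\qquad(t\in\R^p),
\end{equation}
where $|R_s(t)|\le1$ and $|R_s(t)-1|\le c_p(1+\tau^2\|t\|^4)$. Define $w$ by $\widehat w(t)=F(it)$, and let
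\[
J(x)=\max_{\|s\|\le r}\{s\cdot x-\psi(s)\}.
\]
Then:
\begin{enumerate}
\item[(a)] $\sigma\|x\|-\sigma^2\le J(x)\le\|x\|^2/\tau$ for every $0\le\sigma\le r$;
\item[(b)] $|w(x)|\le C\tau^{-p/2}e^{-J(x)}$, and $\int w=1$;
\item[(c)] $w(x)\ge ce^{-J(x)}$ whenever $J(x)<\tau r^2/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $\tau\|s\|^2/4\le\psi(s)\le\|s\|^2$.

Let $s$ attain the maximum defining $J(x)$. By \eqref{eq:factor}, $F$ has Gaussian decay in the imaginary directions, uniformly along the segment from $0$ to $s$. We may therefore shift the contour in the inversion formula, which gives
\[
w(x)=\frac{e^{-J(x)}}{(2\pi)^p}\int e^{it\cdot(\nabla\psi(s)-x)}e^{-t^TD_st/2}R_s(t)\,dt .
\]
This proves the bound in (b). By (a), $w$ is integrable, so $\int w=F(0)=1$.

The objective defining $J$ is $(\tau/2)$-strongly concave and vanishes at $0$. Hence $J(x)\ge\tau\|s\|^2/4$. If $J(x)<\tau r^2/4$, then $s$ is an interior point and $\nabla\psi(s)=x$. In that case
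\[
w(x)=e^{-J(x)}(2\pi)^{-p/2}(\det D_s)^{-1/2}\,\E R_s(D_s^{-1/2}\g).
\]
The expectation is real because $w$ is real. It is within $c_p(1+4\E\|\g\|^4)=1/2$ of one. Since $\det D_s\le2^p$, part (c) follows.
\end{proof}

\begin{lem}[Matching a cubic exponent]\label{lem:match}
Fix $p$. If $\Psi_0$ is a real cubic form and $\|\Psi_0\|\le\kappa$, where $0<\kappa\le c$, then there are an even integer $k\ge c/\kappa^2$ and a finitely supported probability measure $\rho$ such that
\[
\big|\widehat\rho(t)-e^{-\|t\|^2/2-i\Psi_0(t)}\big|\le\big(C\|t\|/\sqrt k\big)^k\qquad\text{for all }t\in\R^p.
\]
\end{lem}

\begin{proof}
Let $F(z)=e^{z\cdot z/2+\Psi_0(z)}$ and $r=c_1/\kappa$. Here $D_s=I+\nabla^2\Psi_0(s)$ and $R_s(t)=e^{-i\Psi_0(t)}$. So Lemma~\ref{lem:saddle} applies with $\tau=1$ when $c_1$ and $\kappa$ are small. We may also assume that $r$ is large.

On the ball $\mathcal B=\{\|x\|\le r/5\}$ we have $J\le r^2/25$, and hence $w\ge ce^{-r^2/25}$. Wherever $w(x)<0$,
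\[
J(x)\ge\max\{r^2/4,\ r\|x\|-r^2\}\ge r^2/8+r\|x\|/10 .
\]

Let $k$ be the largest even integer not exceeding $r^2/200$. Let $f\ge0$ be a nonzero polynomial of degree at most $k$, scaled so that $\max_{\mathcal B}f=1$. Markov's inequality for polynomials on a ball gives $\|\nabla f\|\le Ck^2$ on $\mathcal B$. Hence $\int_{\mathcal B}f\ge ck^{-2p}$. Chebyshev's growth bound along lines through the origin gives
\[
f(x)\le\max\{1,10\|x\|/r\}^k\le e^{r\|x\|/20}.
\]
For large $r$ it follows that
\[
\int fw\ge ck^{-2p}e^{-r^2/25}-Ce^{-r^2/8}>0 .
\]
Thus, on polynomials of degree at most $k$, the functional $f\mapsto\int fw$ lies in the interior of the cone dual to the nonnegative polynomials. That dual cone is the closure of the convex cone generated by point evaluations. In finite dimension, a convex set and its closure have the same interior. The functional is therefore integration against a finitely supported positive measure $\rho$, whose mass is $\int w=1$.

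The moments of $\rho$ and $w$ agree through degree $k$, and $\|x\|^k$ is a polynomial. Taylor's theorem gives
\[
|\widehat\rho(t)-\widehat w(t)|\le\frac{2\|t\|^k}{k!}\int\|x\|^k|w(x)|\,dx .
\]
Lemma~\ref{lem:saddle}(a,b) with $\sigma=\sqrt k$ gives $|w(x)|\le Ce^{k-\sqrt k\|x\|}$. The integral is therefore at most $C^kk!\,k^{-k/2}$, which proves the lemma.
\end{proof}

\end{document}
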